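\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear,round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\FDR}{\mathrm{mFDR}^*}
\newcommand{\FNR}{\mathrm{mFNR}^*}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Optimality in Multiple Testing with Severity-Weighted
Type II Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
He, Sarkar and Zhao showed that, under arbitrary dependence, a Bayes rule
weighting type II errors by their severity has the smallest weighted marginal
false non-discovery rate among all rules whose weighted marginal false
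discovery rate does not exceed its own. We prove this theorem by evaluating one
affine function at three points. The value at the first point is nonpositive by
the error constraint, and the value at the second is nonnegative by the form of
the Bayes rule. The value at the third is therefore nonnegative, and this is the
theorem. The argument covers randomized rules and determines exactly which ways
of breaking ties are permissible.
\end{abstract}

\begin{keyword}
Bayes rule \sep Generalized local fdr \sep Multiple testing \sep
Oracle procedure \sep Weighted marginal error rates
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

When many hypotheses are tested together, a bound on false discoveries leaves a
wide choice of procedures, and one would like to choose the procedure that
misses the least. \citet{SC07} took a compound decision theoretic approach to
this problem. Under a monotone likelihood ratio condition, they showed that
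thresholding the local false discovery rate (lfdr) minimizes the marginal false
non-discovery rate (mFNR) at a given marginal false discovery rate (mFDR).
\citet{XCML11} treated dependent data. \citet{HSZ14} allowed both arbitrary
dependence and a cost of a type II error that grows with the missed signal.
Their optimality theorem is the subject of this paper, so we begin by recalling
its setting.

The hypotheses $H_i:\mu_i=0$, $i=1,\ldots,m$, are tested from data $\X$, where
\begin{equation}\label{model}
\begin{aligned}
\X\mid\boldsymbol\mu,\boldsymbol\theta&\sim f(\mathbf x\mid\boldsymbol\mu),\\
\mu_i\mid\theta_i&\sim(1-\theta_i)I(\mu_i=0)+\theta_i h(\mu_i),\\
\theta_i&\sim \mathrm{Bernoulli}(1-\pi_0).
\end{aligned}
\end{equation}
No independence is assumed. A rule $\delta=(\delta_1,\ldots,\delta_m)$ rejects
$H_i$ with probability $\delta_i=\delta_i(\X)\in[0,1]$; the usual nonrandomized
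rules take the values $0$ and $1$. A type I error costs $\lambda>0$, and a type
II error on $H_i$ costs $s(\mu_i)$, for a given severity function $s\ge0$. With
the weights $w_i^*=1-\theta_i+\theta_i s(\mu_i)$, the weighted error rates are
\begin{equation}\label{rates}
\begin{aligned}
\FDR(\delta)&=\frac{E\left[\sum_i\delta_i(1-\theta_i)w_i^*\right]}
{E\left[\sum_i\delta_i w_i^*\right]},\\
\FNR(\delta)&=\frac{E\left[\sum_i(1-\delta_i)\theta_i w_i^*\right]}
{E\left[\sum_i(1-\delta_i)w_i^*\right]},
\end{aligned}
\end{equation}
with $0/0=0$. Theorem 2.2 of \citet{HSZ14} states that a Bayes rule with
$\FDR=\alpha$ minimizes the $\FNR$ among all rules with $\FDR\le\alpha$.

Their proof has two stages. The first combines a Neyman--Pearson inequality
with the error constraint to show that the Bayes rule has the largest expected
weighted number of true discoveries. This does not finish the proof, because the
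denominator of the $\FNR$ also depends on the rule. The second stage divides
each of the two rules' acceptance indicators by its own expected weighted number
of missed signals, derives another inequality for the difference of the
normalized indicators, and converts it into a comparison of odds.

We show that one stage is enough. The Neyman--Pearson inequality, the error
constraint and the desired conclusion give the signs of three values of the same
affine function, and the first two signs determine the third. No comparison of
true discoveries, normalization or passage to odds is needed, and no earlier
result is invoked.

Section~\ref{sec:optimal} contains this proof, followed by a short treatment of
the oracle procedure. The Bayes rule is not specified at ties, and in one
degenerate case an unsuitable choice there makes the theorem false.
Section~\ref{sec:ties} shows that this is the only case our proof leaves out.
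Section~\ref{sec:concluding} relates the argument to other work.

\section{Optimal Rules}\label{sec:optimal}

\subsection{The Bayes rule}

Put
\[
u_i=P(\theta_i=0\mid\X),\qquad v_i=E[\theta_i s(\mu_i)\mid\X].
\]
The Bayes rule of \citet{HSZ14}, denoted by
$\delta_0=(\delta_{10},\ldots,\delta_{m0})$, rejects $H_i$ if $\lambda u_i<v_i$
and accepts it if $\lambda u_i>v_i$. We assume that $E[v_i]<\infty$ for all $i$;
Remark~\ref{rem:scope} shows that this costs no generality in the theorem.

Let $d_i=u_i+v_i$, and let $T_i=u_i/d_i$ be the generalized lfdr. Decisions made
on $\{d_i=0\}$ affect neither error rate, so on that event we set $T_i=1$ and
$\delta_{i0}=0$. With $c=1/(1+\lambda)\in(0,1)$, the Bayes rule reads
\begin{equation}\label{bayes}
\delta_{i0}=\begin{cases}1&\text{if }T_i<c,\\ 0&\text{if }T_i>c.\end{cases}
\end{equation}
We call the event $T_i=c$ a tie.

For bounded functions $g=(g_1,\ldots,g_m)$ of $\X$, write
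\[
\av{g}=\sum_{i=1}^m E[g_i d_i],
\]
where operations on vectors are performed coordinatewise. Since
$E[(1-\theta_i)w_i^*\mid\X]=T_id_i$ and $E[\theta_iw_i^*\mid\X]=(1-T_i)d_i$,
conditioning on $\X$ in (\ref{rates}) gives
\begin{equation}\label{averages}
\FDR(\delta)=\frac{\av{\delta T}}{\av{\delta}},\qquad
\FNR(\delta)=\frac{\av{(1-\delta)(1-T)}}{\av{1-\delta}}.
\end{equation}
Thus the $\FDR$ is a weighted average of $T$ over the rejections, and the $\FNR$
is a weighted average of $1-T$ over the acceptances.

\subsection{Optimality among all rules}

We use the following condition on ties, which Section~\ref{sec:ties} shows to be
necessary.
\begin{itemize}
\item[(C)] Either $P(T_i<c)>0$ for some $i$, or $\delta_{i0}=1$ almost surely on
$\{T_i=c\}$ for every $i$.
\end{itemize}
It excludes only a rule that rejects nothing but ties and yet does not reject
all of them.

\begin{theorem}[\citealp{HSZ14}]\label{thm:main}
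Let $\delta_0$ satisfy (\ref{bayes}) and {\rm(C)}, with
$\FDR(\delta_0)=\alpha\in(0,1)$. Then $\FNR(\delta_0)\le\FNR(\delta)$ for every
rule $\delta$ with $\FDR(\delta)\le\alpha$.
\end{theorem}

\noindent\textbf{Proof.}
Let $\beta=\FNR(\delta_0)$. We may assume $\beta>0$, so that
$\av{1-\delta_0}>0$. By (\ref{bayes}) and (\ref{averages}), $\alpha$ is an
average of values $T_i\le c$, and $1-\beta$ is an average of values $T_i\ge c$.
Hence $\alpha\le c\le1-\beta$. Consider the affine function
\[
F(t)=\av{(\delta-\delta_0)(T-t)},
\]
whose slope is $\av{\delta_0-\delta}$. Again by (\ref{bayes}) and
(\ref{averages}),
\begin{align}
F(\alpha)&=\av{\delta}\,\{\FDR(\delta)-\alpha\}\le0,\label{F1}\\
F(c)&=\av{\,|\delta-\delta_0|\,|T-c|\,}\ge0,\label{F2}\\
F(1-\beta)&=\av{1-\delta}\,\{\FNR(\delta)-\beta\}.\label{F3}
\end{align}
Here (\ref{F1}) uses $\av{\delta_0(T-\alpha)}=0$, while (\ref{F3}) uses
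$\delta-\delta_0=(1-\delta_0)-(1-\delta)$ and
$\av{(1-\delta_0)(T-1+\beta)}=0$.

If $\alpha<c$, then (\ref{F1}) and (\ref{F2}) show that the slope is
nonnegative. Therefore $F(1-\beta)\ge F(c)\ge0$ and
$\av{1-\delta}\ge\av{1-\delta_0}>0$, and (\ref{F3}) gives
$\FNR(\delta)\ge\beta$.

If $\alpha=c$, then $P(T_i<c)=0$ for all $i$, so by (C) the rule $\delta_0$
rejects all ties. Also, (\ref{F1}) and (\ref{F2}) force $F(c)=0$, so
$\delta=\delta_0$ off ties, up to a set of weight zero. The slope
$\av{\delta_0-\delta}$ is again nonnegative, and we finish as before. \qed

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:main} has the full scope of the original. Condition (C) holds
whenever ties have probability zero, that is, whenever (\ref{bayes}) determines
the rule. It also holds if ties are always rejected, and, because $\alpha>0$, if
they are always accepted.

Finiteness of $E[v_i]$ follows from the other hypotheses. Indeed, the numerator
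of $\FDR(\delta_0)=\alpha$ in (\ref{rates}) is at most $m$, so
$\sum_iE[\delta_{i0}v_i]\le m/\alpha$. Moreover, $v_i\le\lambda u_i$ wherever
$\delta_{i0}<1$, so $\sum_iE[(1-\delta_{i0})v_i]\le\lambda m$.
\end{remark}

\begin{remark}\label{rem:more}
When $\beta>0$, the proof gives the chain
\[
0\le F(c)\le F(1-\beta)\le F(1).
\]
If a competitor attains $\FNR(\delta)=\beta$, then $F(c)=0$, so it agrees with
$\delta_0$ off ties, up to a set of weight zero. The last term,
$F(1)=\av{(\delta_0-\delta)(1-T)}$, is the difference between the expected
weighted numbers of true discoveries of the two rules. The intermediate result
in the original proof is thus one more value of $F$.
\end{remark}

\subsection{The oracle procedure}

For $t\in[0,1]$, let $Q(t)$ be the $\FDR$ of the rule $I(T\le t)$. The oracle
procedure of \citet{HSZ14} is $I(T\le c^*)$, where
\[
c^*=\sup\{t\in[0,1]:Q(t)\le\alpha\},
\]
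and they assume that $Q$ is continuous. In their Proposition 2.1 they prove that
$Q$ is monotone, using two lemmas and total positivity. This fact also follows
directly from (\ref{averages}).

\begin{proposition}\label{prop:monotone}
The function $Q$ is non-decreasing.
\end{proposition}

\noindent\textbf{Proof.}
Let $t<t'$. By (\ref{averages}), $Q(t)\le t$ and
$\av{I(T\le t)(T-Q(t))}=0$. Hence
\[
\av{I(T\le t')}\,\{Q(t')-Q(t)\}=\av{I(t<T\le t')(T-Q(t))}\ge0.
\]
If $\av{I(T\le t')}>0$, this gives $Q(t')\ge Q(t)$. Otherwise
$Q(t)=Q(t')=0$. \qed

\begin{corollary}\label{cor:oracle}
If $Q$ is continuous and $\alpha\in(0,1)$, then the oracle procedure has
$\FDR\le\alpha$ and minimizes the $\FNR$ among all rules with $\FDR\le\alpha$.
\end{corollary}

\noindent\textbf{Proof.}
If $Q(1)\le\alpha$, the procedure rejects every hypothesis and its $\FNR$ is
zero. Otherwise $Q(0)=0<\alpha<Q(1)$, and continuity gives $0<c^*<1$ and
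$Q(c^*)=\alpha$. The procedure rejects all ties, so Theorem~\ref{thm:main}
applies with $\lambda=(1-c^*)/c^*$. \qed

\section{An Example Related to Ties}\label{sec:ties}

Condition (C) does not appear in \citet{HSZ14}. Their proof cancels the factor
$1/\lambda-\alpha/(1-\alpha)$, which vanishes when $\alpha=c$. Their continuity
assumption on $Q$, introduced after the theorem, implies (C): if (C) fails, then
$Q(t)=0$ for $t<c$, whereas $Q(c)=c$. Continuity of the data alone is not
enough, as the following example shows.

Take $m=1$, $\pi_0=1/2$ and $s(\mu)=I(\mu\ne0)$. Let $X$ be uniform on $(0,2)$
if $\mu=0$, and uniform on $(0,1)$ otherwise. Then $T=1/3$ on $(0,1)$ and $T=1$
on $(1,2)$. For $\lambda=2$ we have $c=1/3$, and both $I(X<1/2)$ and $I(X<1)$
satisfy (\ref{bayes}) with $\FDR=1/3$. The first rule has $\FNR=2/5$, and the
second has $\FNR=0$.

The same failure occurs whenever (C) is violated.

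\begin{proposition}\label{prop:ties}
Let $\delta_0$ satisfy (\ref{bayes}) with $\FDR(\delta_0)=\alpha\in(0,1)$, and
suppose that {\rm(C)} fails. Then the rule $\delta=I(T\le c)$ has
$\FDR(\delta)=\alpha$ and $\FNR(\delta)<\FNR(\delta_0)$.
\end{proposition}

\noindent\textbf{Proof.}
Both rules reject only at ties, and $\av{\delta}>\av{\delta_0}>0$. Hence
$\FDR(\delta)=c=\alpha$. Since $\delta_0$ accepts ties of positive weight, and
$c<1$, we have $\beta=\FNR(\delta_0)>0$. If $\av{1-\delta}=0$, then
$\FNR(\delta)=0<\beta$. Otherwise $\{T>c\}$ has positive weight, so
$1-\beta>c$. In this case $F(c)=0$ and $F$ has negative slope, so
$F(1-\beta)<0$. The identity (\ref{F3}), which does not use (C), now gives
$\FNR(\delta)<\beta$. \qed

\section{Concluding Remarks}\label{sec:concluding}

The optimality of lfdr thresholding has been proved in several forms. For the
unweighted mFDR, \citet{HR21} give an alternative proof of the result of
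\citet{XCML11}. \citet{NW23} treat the mFNR in the independent two-group model,
with randomization at ties. They describe the optimum through two functions
built from the quantiles of the lfdr, whose monotonicity and continuity they
establish separately. \citet{BCDS18}, \citet{FGJS19} and \citet{KHR22} maximize
an expected number of true discoveries, which is the criterion represented by
$F(1)$ in Remark~\ref{rem:more}. \citet{SZ17} prove an analogue for posterior
error rates. The proof in \citet{HSZ14} is the closest to ours, and it is the
only proof of the severity-weighted statement known to us.

The ingredients of our argument are not new. Inequality (\ref{F2}) is that of
\citet{NP33}. Replacing a bound on a ratio by a linear inequality, as in
(\ref{F1}), is standard in fractional programming \citep{D67} and in the papers
above. Both inequalities occur in the first stage of the proof of
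\citet{HSZ14}, and the first formula in (\ref{averages}) is in their Remark 2.3.
The proof of Proposition~\ref{prop:monotone} is the weighted form of a familiar
argument for the lfdr; see \citet{CSW19} and \citet{FGJS19}. There is also a
geometric precedent in \citet{B00}, who compares diagnostic tests in the ROC
plane by means of the two lines on which the predictive values are constant.

What we add is the observation that the objective can be linearized at the Bayes
rule in the same way as the constraint, and that the result (\ref{F3}) is a
third value of the same affine function. The theorem then comes down to the
order of the three numbers $\alpha$, $c$ and $1-\beta$.

\end{document}
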